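\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\zer}{zer}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newlist{thmenum}{enumerate}{1}
\setlist[thmenum]{label=(\roman*),font=\normalfont}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for the\\ Anisotropic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give an elementary proof of the convergence theorem of Laude and Patrinos for the anisotropic \emph{Proximal Point Algorithm} (PPA): if the primal iterates have a limit point, then the dual iterates tend to zero and all primal limit points solve the monotone inclusion. The original proof rests on the theory of Bregman distances and on an estimate over long windows of iterations, taken relative to a solution. Ours takes half a page. It uses compactness, monotonicity and the fact that a strictly convex function lies strictly above its tangent planes. It does not presuppose a solution, whose existence becomes part of the conclusion. A small variation covers preconditioners outside the Legendre class, such as clipping.
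\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}
This note concerns the anisotropic PPA of Laude and Patrinos \cite{LP}, which seeks a zero of a maximal monotone operator $T$ by running the classical PPA \cite{Roc76} on $\nabla\phi^*\circ T$, where $\phi$ is a Legendre function. The method belongs to the nonlinear schemes of Luque \cite{Luque}, whose analysis requires a preconditioner that preserves directions. Without that property the Euclidean distance to a solution can increase, and the telescoping argument behind the classical and the Bregman PPA \cite{Eckstein} breaks down \cite[Remark 4.13]{LP}. For subdifferentials the objective is available as a merit function \cite{OBLP}, but a general monotone operator has no objective.

The main result of \cite{LP}, Theorem 4.19, overcomes this obstacle and establishes convergence along subsequences. Its proof, the only one we know of, has three layers. The first collects coercivity, duality and sequential consistency properties of the Bregman distance $D_{\phi^*}$ from \cite{BB,SS}. The second uses the three-point identity \cite{CT} to obtain a Fej\'er inequality for the dual iterates $v^k$ and the summability of $D_{\phi^*}(v^k,v^{k+1})$. The third argues by contradiction. It fixes a zero $x^\star$ of $T$, chooses a window length in terms of $x^\star$ and a nonzero dual limit point, controls all dual iterates in such a window simultaneously, and shows that the primal iterates overshoot $x^\star$.

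We keep two insights of \cite{LP}: monotonicity between consecutive iterates makes $\phi^*(v^k)$ decrease, and a stationary dual vector makes the primal iterates drift along a line. The same merit function was used earlier for preconditioned gradient descent in \cite{MPTD}. Our other ingredients are classical. Working on the set of limit points is the idea of LaSalle's invariance principle \cite{LaSalle}. The direction of a ray in $T^{-1}(v)$ is known to be normal to the range of $T$ \cite[Chapter 12]{RW}. The quotient $x^k/k$ is familiar from Pazy's work on nonexpansive mappings \cite{Pazy}. We borrow these ideas, but the proof invokes no result from these works.

\subsection{Contributions}
Our aim is to prove \cite[Theorem 4.19]{LP}, under its original assumptions, without Bregman distances, summability or window estimates. The key point is that no dual limit point lies in the outer tangent half-space of $\phi^*$ at another one. We apply this observation twice. The first application produces a ray of primal limit points, and the second shows that the whole dual sequence converges.

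The argument also yields more. The theorem in \cite{LP} is stated without the hypothesis $\zer T\neq\emptyset$, but its proof uses a zero of $T$. Ours does not, and so it shows that the iterates tend to infinity in norm whenever the inclusion has no solution. Finally, we show that strict convexity of $\phi^*$ can be dropped.

\subsection{Standing assumptions and notation}\label{sec:assumptions}
We adopt the setting of \cite{LP}. The space $X=X^*$ is finite-dimensional and Euclidean. For $T:X\rightrightarrows X^*$ we write $\gph T=\{(x,v):v\in T(x)\}$ and $\zer T=\{x:0\in T(x)\}$. The operator $T$ is monotone if $\langle x-x',v-v'\rangle\geq0$ for all $(x,v),(x',v')\in\gph T$, and maximal monotone if, in addition, it has no proper monotone extension. A maximal monotone operator has a closed graph, because the closure of a monotone graph is monotone. A limit point of a sequence is the limit of a subsequence.

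The prox-function $\phi:X\to\bR$ is strictly convex, differentiable and super-coercive, meaning $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and it satisfies $\nabla\phi(0)=0$. As in \cite{LP}, we take as standard that its conjugate $\phi^*:X^*\to\bR$ is then strictly convex, continuously differentiable and super-coercive, with $\nabla\phi^*=(\nabla\phi)^{-1}$ \cite[Corollary 25.5.1, Theorems 26.5 and 26.6]{Roc70}. In particular, $\phi^*$ has bounded sublevel sets and $\nabla\phi^*$ vanishes only at $0$.

\subsection{Paper organization}
Section~\ref{sec:ppa} recalls the algorithm. Section~\ref{sec:convergence} proves the convergence theorem; the entire proof is in Subsection~\ref{sec:global}. Section~\ref{sec:clipping} applies the same argument to clipped preconditioners, and Section~\ref{sec:conclusion} contains closing remarks.

\section{The anisotropic Proximal Point Algorithm}\label{sec:ppa}
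In this section we recall the iteration of \cite{LP} for the inclusion $0\in T(x)$. Starting from $x^0\in X$, it generates primal iterates $x^k$ and dual iterates $v^k$ such that
\begin{equation}\label{eq:ppa}
v^k\in T(x^{k+1}),\qquad x^{k+1}=x^k-\nabla\phi^*(v^k),\qquad k\geq0.
\end{equation}
For $\phi=\frac12\|\cdot\|^2$ this is the classical PPA. The version with relaxation parameter $\lambda\in(0,1]$ reads
\begin{equation}\label{eq:relaxed}
v^k\in T(z^k),\qquad z^k=x^k-\nabla\phi^*(v^k),\qquad x^{k+1}=x^k+\lambda(z^k-x^k).
\end{equation}
The main theorem concerns \eqref{eq:ppa}, and we deduce the result for \eqref{eq:relaxed} from it. All statements below hold for any sequences that satisfy the recursion in question.

\section{Convergence analysis}\label{sec:convergence}
\subsection{Global convergence}\label{sec:global}
By strict convexity, $\phi^*(w)>\phi^*(u)+\langle\nabla\phi^*(u),w-u\rangle$ whenever $w\neq u$. Hence
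\begin{equation}\label{eq:tangent}
\langle\nabla\phi^*(u),w-u\rangle\geq0\quad\Longrightarrow\quad w=u\ \text{ or }\ \phi^*(w)>\phi^*(u).
\end{equation}
This is all the preparation we need for the main result.

\begin{theorem}\label{thm:main}
Let $T:X\rightrightarrows X^*$ be maximal monotone or, more generally, monotone with closed graph. Let $\{x^k\}_{k=0}^\infty$ and $\{v^k\}_{k=0}^\infty$ satisfy \eqref{eq:ppa}.
\begin{thmenum}
\item If $\{x^k\}_{k=0}^\infty$ has a limit point, then $v^k\to0$.
\item All limit points of $\{x^k\}_{k=0}^\infty$ belong to $\zer T$.
\end{thmenum}
\end{theorem}

\begin{proof}
``(i)'': Monotonicity between the pairs $(x^k,v^{k-1})$ and $(x^{k+1},v^k)$ reads
\begin{equation}\label{eq:consecutive}
\langle\nabla\phi^*(v^k),v^{k-1}-v^k\rangle\geq0,\qquad k\geq1.
\end{equation}
By \eqref{eq:tangent}, $\phi^*(v^k)$ is nonincreasing. Thus $\{v^k\}_{k=0}^\infty$ is bounded, and $\phi^*$ is constant on the set $V$ of its limit points. On this set \eqref{eq:tangent} becomes
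\begin{equation}\label{eq:key}
u,w\in V,\quad\langle\nabla\phi^*(u),w-u\rangle\geq0\quad\Longrightarrow\quad w=u.
\end{equation}

Let $\Omega\subseteq\gph T$ be the set of limit points of the pairs $(x^k,v^{k-1})$. It is nonempty, since the primal sequence has a limit point and the dual sequence is bounded. Take any $(x,v)\in\Omega$, put $d:=\nabla\phi^*(v)$, and choose a subsequence with $(x^{k_j},v^{k_j-1},v^{k_j})\to(x,v,u)$ for some $u\in V$. In the limit \eqref{eq:consecutive} gives $\langle\nabla\phi^*(u),v-u\rangle\geq0$, so $u=v$ by \eqref{eq:key}. Therefore $(x^{k_j+1},v^{k_j})\to(x-d,v)$, which shows that $(x-d,v)\in\Omega$. By induction, $(x-nd,v)\in\Omega$ for all $n\in\bN$.

Now fix $k$. Monotonicity between $(x^{k+1},v^k)$ and $(x-nd,v)$ reads
\begin{equation}\label{eq:ray}
\langle x^{k+1}-x+nd,\,v^k-v\rangle\geq0.
\end{equation}
Dividing by $n$ and letting $n\to\infty$, we get $\langle d,v^k-v\rangle\geq0$. As $k$ was arbitrary, $\langle\nabla\phi^*(v),w-v\rangle\geq0$ for every $w\in V$, and so $V=\{v\}$ by \eqref{eq:key}. Hence $v^k\to v$, and
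\begin{equation}\label{eq:mean}
\frac{x^0-x^k}{k}=\frac1k\sum_{i=0}^{k-1}\nabla\phi^*(v^i)\to d.
\end{equation}
Along $k_j$ the left-hand side tends to $0$. Thus $d=0$, that is, $v=0$.

``(ii)'': If $x^{k_j}\to x$, then $(x^{k_j},v^{k_j-1})\to(x,0)$ by (i). Since $\gph T$ is closed, $0\in T(x)$.
\end{proof}

\begin{remark}[existence of solutions]
The ray in \eqref{eq:ray} is tested against the iterates themselves, so no zero of $T$ enters the proof. We obtain an alternative: either $\|x^k\|\to\infty$, or $\zer T\neq\emptyset$ and $v^k\to0$. In particular, $\|x^k\|\to\infty$ whenever $T$ has no zero. Moreover, the boundedness of $\{v^k\}_{k=0}^\infty$ was derived without a primal limit point. If $T$ is coercive, in the sense that $T^{-1}$ maps bounded sets to bounded sets, the primal iterates are therefore bounded and the second case occurs. This recovers \cite[Corollary 4.20]{LP}.
\end{remark}

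\subsection{Relaxation and cohypomonotonicity}
Next we pass to the relaxed scheme. The reduction is the one in \cite[Section 3]{LP}, which we verify directly. It also covers the relatively cohypomonotone operators of \cite{GI}; monotone operators correspond to $\rho=0$.

\begin{corollary}
Let $\lambda\in(0,1]$ and $0\leq\rho\leq1-\lambda$. Suppose that $T$ has a closed graph and that
\[
\langle z-z',v-v'\rangle\geq-\rho\,\langle\nabla\phi^*(v)-\nabla\phi^*(v'),v-v'\rangle\qquad\text{for all }(z,v),(z',v')\in\gph T.
\]
Then both conclusions of Theorem~\ref{thm:main} hold for the iterates of \eqref{eq:relaxed}.
\end{corollary}

\begin{proof}
Let $S$ be the operator whose graph is the image of $\gph T$ under the homeomorphism $(z,v)\mapsto(z+(1-\lambda)\nabla\phi^*(v),v)$. Then $\gph S$ is closed and $\zer S=\zer T$. Furthermore, $S$ is monotone, because $\nabla\phi^*$ is monotone and $1-\lambda\geq\rho$. From \eqref{eq:relaxed} we have
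\[
x^{k+1}=x^k-\lambda\nabla\phi^*(v^k)=z^k+(1-\lambda)\nabla\phi^*(v^k),
\]
so $v^k\in S(x^{k+1})$. Theorem~\ref{thm:main} now applies to $S$ and the prox-function $\lambda\phi(\cdot/\lambda)$, whose conjugate is $\lambda\phi^*$.
\end{proof}

\section{Application: Clipped preconditioners}\label{sec:clipping}
In this section we show that the argument still works when the preconditioner is not injective. The following example is related to the box constraints that appear as a limit case in \cite[Section 5]{LP}.

\begin{example}[clipping]
Let $X=\bR^m$ and $B=[-r,r]^m$ with $r>0$, and consider the Huber function $\psi(v)=\max_{y\in B}\{\langle y,v\rangle-\frac12\|y\|^2\}$. Its gradient is the projection onto $B$. With $\psi$ in place of $\phi^*$, each step of \eqref{eq:ppa} is thus confined to a trust region. Since $\psi$ is affine on $[r,\infty)^m$, its Bregman distance vanishes between distinct points, and the sequential consistency used in \cite{LP} fails.
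\end{example}

\begin{proposition}
Let $\psi:X^*\to\bR$ be convex and continuously differentiable, with bounded sublevel sets and $\argmin\psi=\{0\}$. Then Theorem~\ref{thm:main} holds with $\psi$ in place of $\phi^*$ in \eqref{eq:ppa}.
\end{proposition}

\begin{proof}
By \eqref{eq:consecutive} and the gradient inequality, $\psi(v^k)$ is nonincreasing. So the dual sequence is again bounded, and $\psi$ is constant on $V$. Let $u,w\in V$ satisfy $\langle\nabla\psi(u),w-u\rangle\geq0$. The gradient inequality bounds this inner product by $\psi(w)-\psi(u)=0$, so it vanishes. Then $w$, like $u$, minimizes $\psi-\langle\nabla\psi(u),\cdot\rangle$. The conclusion of \eqref{eq:key} is therefore replaced by
\begin{equation}\label{eq:weak}
\nabla\psi(w)=\nabla\psi(u)\qquad\text{and}\qquad\langle\nabla\psi(u),w-u\rangle=0.
\end{equation}
Take $(x,v)\in\Omega$ and put $d:=\nabla\psi(v)$. With \eqref{eq:weak}, the induction in the proof of Theorem~\ref{thm:main} produces pairs $(x-nd,u_n)\in\Omega$ with $\nabla\psi(u_n)=d$ and $\langle d,u_n\rangle=\langle d,v\rangle$. Inequality \eqref{eq:ray} becomes
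\[
\langle x^{k+1}-x,v^k-u_n\rangle+n\langle d,v^k-v\rangle\geq0.
\]
The $u_n$ lie in the bounded set $V$, so letting $n\to\infty$ gives $\langle d,v^k-v\rangle\geq0$ for all $k$. By \eqref{eq:weak}, $\nabla\psi$ equals $d$ on $V$, and hence $\nabla\psi(v^k)\to d$. As in \eqref{eq:mean}, this forces $d=0$. Thus $V\subseteq\argmin\psi=\{0\}$, which proves (i). Item (ii) follows as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In this note we have derived the subsequential convergence of the anisotropic PPA from the gradient inequality, applied on the set of dual limit points. The proof requires neither Bregman distances nor a solution to compare with, and it extends to clipped preconditioners. As in \cite{LP}, the existence of a primal limit point remains a hypothesis. We have not addressed whether it follows from $\zer T\neq\emptyset$.

\end{document}
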